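\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\DL}{\ensuremath{\mathcal{DLRO}^{-\{\leq\}}}}
\newcommand{\twoexp}{2-\textsc{exptime}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\der}{\mathrm{der}}
\newcommand{\Key}{\mathit{Key}}
\newcommand{\signs}{\mathit{signs}}
\newcommand{\trusted}{\mathit{trusted}}
\newcommand{\rootkey}{\mathit{root}}
\newcommand{\blank}{\mathit{blank}}
\newcommand{\start}{\mathit{start}}
\newcommand{\has}{\mathit{has}}

\title{Guarded Hybrid Knowledge Bases by Type Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

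\begin{abstract}
A g-hybrid knowledge base pairs a Description Logic knowledge base with a
guarded logic program under the open answer set semantics. Heymans, de Bruijn,
Predoiu, Feier and Van Nieuwenborgh proved that satisfiability checking is
\twoexp-complete when the Description Logic is \DL{} and arities are counted in
unary. Their proof depends on the complexity of guarded fixed point logic, and
through it on two-way alternating tree automata. We give a short direct proof of
the same theorem. For the upper bound, we repeatedly discard the types of atoms
that cannot be derived, and glue the remaining types into a model. For the lower
bound, we simulate an alternating Turing machine with eight rule schemata and
free rules. The only outside result needed is that \twoexp{} equals alternating
exponential space.
\end{abstract}

\section{Introduction}\label{sec:intro}

Work on the Semantic Web has produced many ways of combining Description Logics
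(DLs) with nonmonotonic rules. In Rosati's r-hybrid and $\mathcal{DL}{+}log$
knowledge bases \cite{rosati05,rosati06}, decidability comes from safeness
conditions, which limit how rules may speak about anonymous objects. The
\emph{g-hybrid knowledge bases} of Heymans et al.\ \cite{ghybrid} ask instead
that rules be \emph{guarded}. The main theorem of \cite{ghybrid} states that
their satisfiability problem is \twoexp-complete for \DL, a DL with $n$-ary
roles and nominals but no number restrictions. Arities are counted in unary,
there and here.

That theorem stands at the end of a chain of reductions. A knowledge base is
translated to a guarded program \cite{ghybrid}, the program to a sentence of
guarded fixed point logic \cite{oasp}, and the sentence to a two-way
alternating automaton on infinite trees \cite{gw}, whose emptiness is then
decided. Hardness is inherited from the guarded fragment of first-order logic
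\cite{graedel}.

To see what the fixed points are there for, take an ontology saying that every
key is signed by a key, together with the program
\[
\begin{array}{rcl}
\trusted(\rootkey)&\gets&\\
\trusted(X)&\gets&\signs(Y,X),\ \trusted(Y)\\
&\gets&\Key(X),\ \naf\trusted(X).
\end{array}
\]
Every key must be reached from $\rootkey$ by a finite chain of signatures. If
the first rule is removed, there can be no keys. Yet a trusted key that signs
itself would still satisfy all the rules, and its trust would be the head of a
rule with a true body. A decision procedure has to exclude such circular
justifications, and infinitely descending ones too, over domains of unbounded
size.

We do this with a single observation. Call the \emph{type} of an atom what is
true of its arguments and the constants. A derivation of one atom can be copied
to any other atom of the same type, using new elements for the rest of the
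derivation. Guardedness ensures that the copy violates no rule, and adding
elements never destroys a derivation that is already there. Derivability can
therefore be computed on the finite set of types, and a variant of Pratt's
elimination procedure \cite{pratt} decides satisfiability. With a direct
hardness argument, this proves the theorem of \cite{ghybrid} in full, using no
result about guarded programs, guarded logics, automata or games.

Sections~\ref{sec:prel} and~\ref{sec:ghybrid} recall the definitions.
Section~\ref{sec:clauses} puts axioms and rules into a common form,
Section~\ref{sec:elim} proves the upper bound, and Section~\ref{sec:hard} proves
the lower bound. Section~\ref{sec:related} compares the proof with earlier work
and credits the ideas it borrows, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

The definitions in this section and the next are those of \cite{ghybrid}.

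\subsection{Guarded Programs}

A term is a constant or a variable. An \emph{atom} is either \emph{regular}, of
the form $q(\vec t\,)$, or an equality $t=s$. A \emph{literal} is an atom $a$ or
its negation $\naf a$. For a set $\alpha$ of literals, $\alpha^+$ and $\alpha^-$
are the sets of its unnegated and of its negated atoms. A \emph{rule}
$\alpha\gets\beta$ has two finite sets of literals, a disjunctive head $\alpha$
and a conjunctive body $\beta$, where $\alpha^+$ is empty or consists of one
regular atom. A rule with empty head is a \emph{constraint}, and a rule
$q(\vec X)\lor\naf q(\vec X)\gets{}$ is \emph{free}.

A rule is \emph{guarded} if some atom of $\beta^+$, its \emph{guard}, contains
all its variables. Rules with at most one variable also count as guarded, since
a trivial equality can be added to the body. A \emph{guarded program} is a
finite set of rules, each of which is free or guarded.

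Let $D$ be a non-empty set and let $\sigma$ map the constants into $D$, not
necessarily injectively. The ground program $P_{D,\sigma}$ arises from $P$ by
replacing each constant $o$ with $\sigma(o)$ and the variables with elements of
$D$ in all possible ways. A set $M$ of ground regular atoms makes its members
true, and equality is read as identity. The \emph{reduct} of a ground program
with respect to $M$ contains $\alpha^+\gets\beta^+$ for each rule
$\alpha\gets\beta$ such that all atoms of $\alpha^-$ are true and all atoms of
$\beta^-$ are false. The set $M$ is an \emph{answer set} if it is a minimal
model of this reduct. Since a reduct consists of definite rules and constraints,
this means that $M$ satisfies the reduct and that every atom of $M$ has a finite
derivation in it.

\subsection{The Description Logic \DL}

Concept expressions $C$, which have arity $1$, and role expressions $R$ of arity
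$n\ge2$ are formed from concept names $A$, $n$-ary relation names $S$ and
constants:
\begin{align*}
C&::=\top_1\mid A\mid\neg C\mid C\sqcap C\mid\exists[\$i]R\mid\{o\},\\
R&::=\top_n\mid S\mid\neg R\mid R\sqcap R\mid(\$i/n:C)\mid\{(o_1,\dots,o_n)\}.
\end{align*}
Here $1\le i\le n$, and $\sqcap$ joins expressions of equal arity. An
interpretation $\I$ over $(D,\sigma)$ has $\top_1^\I=D$, $A^\I\subseteq D$ and
$S^\I\subseteq\top_n^\I\subseteq D^n$. For expressions $F,G$ of arity $n\ge1$,
\begin{align*}
(\neg F)^\I&=\top_n^\I\setminus F^\I,&
(\$i/n:C)^\I&=\{\vec d\in\top_n^\I\mid d_i\in C^\I\},\\
(F\sqcap G)^\I&=F^\I\cap G^\I,&
(\exists[\$i]R)^\I&=\{d_i\mid\vec d\in R^\I\}.
\end{align*}
A nominal $\{\vec o\,\}$ denotes $\{\sigma(\vec o\,)\}$. A \emph{knowledge base}
$\Sigma$ is a finite set of axioms $F\sqsubseteq G$ between expressions of equal
arity, and $\I$ is a model of $\Sigma$ if $F^\I\subseteq G^\I$ for each of them.
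We call concept names, relation names and the symbols $\top_n$ \emph{DL
predicates}, and speak accordingly of DL atoms and DL literals.

\section{G-hybrid Knowledge Bases}\label{sec:ghybrid}

\begin{definition}
A \emph{g-hybrid knowledge base} over \DL{} is a pair $(\Sigma,P)$ of a \DL{}
knowledge base and a guarded program. DL predicates may occur anywhere in $P$.
\end{definition}

The \emph{projection} $\Pi(P_{D,\sigma},\I)$ evaluates the DL literals in $\I$.
It drops every rule with a true DL literal in its head or a false one in its
body, and erases the DL literals from the other rules.

\begin{definition}
A \emph{model} of $(\Sigma,P)$ is a tuple $(D,\sigma,\I,M)$ in which $\I$ is a
model of $\Sigma$ over $(D,\sigma)$ and $M$ is an answer set of
$\Pi(P_{D,\sigma},\I)$. A DL expression $p$ is \emph{satisfiable} if
$p^\I\neq\emptyset$ in some model. A non-DL predicate $p$ of $P$ is
\emph{satisfiable} if $M$ contains an atom $p(\vec d\,)$ in some model.
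\end{definition}

\begin{example}\label{ex:keys}
The ontology of the introduction is $\Key\sqsubseteq E$, where
$E=\exists[\$2](\signs\sqcap(\$1/2:\Key))$. Together with the program given
there, it has a model with one element $d$, in which $\Key^\I=\{d\}$,
$\signs^\I=\top_2^\I=\{(d,d)\}$ and $M=\{\trusted(d)\}$.
\end{example}

\emph{Satisfiability checking} is the problem of deciding, given $(\Sigma,P)$
and $p$, whether $p$ is satisfiable. We write $N\ge2$ for the size of the input.
Arities are counted in unary, so none exceeds $N$. A polynomial bound on arities
is also assumed in \cite[proof of Theorem~2]{ghybrid}. We may suppose that there
is at least one constant, since an unused constant changes nothing.

\section{Translation to Clauses}\label{sec:clauses}

Axioms and rules both say that some quantifier-free condition forces some atom,
or is forbidden. In Example~\ref{ex:keys}, introduce a predicate $e_E$ for the
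concept $E$. Then $\signs(x,y)\land\top_2(x,y)\land\Key(x)$ forces $e_E(y)$, and
$\Key(y)\land\neg e_E(y)$ is forbidden. A key has a signer provided that $e_E$
holds only where it is forced. The answer set semantics demands the same of
$\trusted$, so the two can be treated alike.

Fix an input. Our signature consists of its constants and predicates, the
symbols $\top_n$ for $n=1$ and for the arities of its role expressions, and a
new unary predicate $e_E$ for each concept $E=\exists[\$i]R$ occurring in
$\Sigma$ or $p$. A \emph{structure} has a domain, a value for each constant, and
a set of ground regular atoms, its \emph{facts}. We require $\top_1(d)$ to be a
fact for every element $d$. The values of the constants are the \emph{named}
elements. A \emph{substructure} is a subset of the domain containing the named
elements, with all the facts over that subset. For a fact $a$ of $\A$, we write
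$\A|a$ for the substructure on the named elements and the arguments of $a$.

Each expression $F$ of arity $n$ becomes a quantifier-free formula
$F^*(x_1,\dots,x_n)$. Put $q^*=q(\vec x)$ for every predicate $q$, and
\begin{align*}
(\neg F)^*&=\top_n(\vec x)\land\neg F^*,&
(\$i/n:C)^*&=\top_n(\vec x)\land C^*(x_i),\\
(F\sqcap G)^*&=F^*\land G^*,&
E^*&=e_E(x_1)\quad\text{for }E=\exists[\$i]R,\\
\{\vec o\,\}^*&=\textstyle\bigwedge_i x_i=o_i.
\end{align*}
A \emph{clause} has a condition, a head, and a set of premises, which are
conjuncts of the condition. The clauses of the input are the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cllll}
&for each&condition&head&premises\\\hline
(1)&DL predicate $q$&$q(\vec x)$&$q(\vec x)$&none\\
(2)&$E=\exists[\$i]R$&$R^*(\vec x)$&$e_E(x_i)$&none\\
(3)&axiom $F\sqsubseteq G$&$F^*(\vec x)\land\neg G^*(\vec x)$&$\bot$&none\\
(4)&rule $\alpha\gets\beta$&$\bigwedge\beta\land\bigwedge\alpha^-$&
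the atom in $\alpha^+$&the regular atoms in $\beta^+$
\end{tabular}
\end{center}
In (3) we include the axiom $S\sqsubseteq\top_n$ for each $n$-ary relation name
$S$. In (4), \emph{not} is read as $\neg$, and the head is $\bot$ if $\alpha^+$
is empty.

\begin{definition}
An \emph{instance} of a clause in $\A$ assigns elements of $\A$ to its
variables. It is \emph{active} if its condition is true. The structure $\A$ is
\emph{closed} if the head of every active instance is a fact ($\bot$ never is).
The \emph{derivable} atoms form the least set that contains the head of an
active instance whenever it contains the premises. The structure is
\emph{stable} if it is closed and all its facts are derivable.
\end{definition}

\begin{theorem}\label{th:translation}
The predicate or expression $p$ is satisfiable with respect to $(\Sigma,P)$ iff
$p^*$ holds of some tuple in some stable structure.
\end{theorem}
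\begin{proof}
A structure consists of $D$, $\sigma$, the DL facts $\I$, the set $M$ of facts
for the other predicates of $P$, and the extensions of the $e_E$. We read off
what stability requires, one group of clauses at a time.

The clauses (1) always hold, and make all DL facts derivable.

Only the clause (2) for $E$ has $e_E$ in its head. It holds and makes all
$e_E$-facts derivable exactly when $e_E$ is the $i$-th projection of the
relation defined by $R^*$. By induction on expressions, this is so for all $E$
iff each $e_E$ has the extension $E^\I$, and then each $F^*$ defines $F^\I$.
Given this, the clauses (3) say that $\I$ is a model of $\Sigma$.

The instances of (4) are the ground rules of $P_{D,\sigma}$. Let $Q$ be the
reduct of $\Pi(P_{D,\sigma},\I)$ with respect to $M$. By the definitions of
projection and reduct, a ground rule leaves in $Q$ a rule whose body is true in
$M$ exactly when it is active and its head is not a DL fact. What it leaves is a
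constraint if its head is $\bot$ or a DL atom, and otherwise a rule with the
same head. So $M$ satisfies $Q$ iff every active instance of (4) has a fact as
its head. In that case, derivations in $Q$ stay within $M$ and use only the
rules just described. As DL premises are derivable by (1), the program $Q$ and
the clauses (4) then derive the same non-DL atoms.

Thus the stable structures are the models of $(\Sigma,P)$ expanded by
$e_E=E^\I$, and $p^*$ defines the extension of $p$ in them.
\end{proof}

Guardedness enters the upper bound only through the next lemma.

\begin{lemma}\label{lem:local}
Every tuple that satisfies $p^*$ in $\A$, and every instance that is active in
$\A$, has all its elements in $\A|a$ for some fact $a$.
\end{lemma}
\begin{proof}
If all the elements are named, except possibly for one element $d$, take
$a=\top_1(d)$ (with any $d$ if all are named). This covers formulas with at most
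one variable, rules guarded by an equality, and role expressions whose formula
has a nominal as a conjunct. In every other case, the formula has as a conjunct
a regular atom containing all its variables, and we let $a$ be the instance of
that atom. It is $q(\vec x)$ for a predicate $q$, it is $S(\vec x)$ or
$\top_n(\vec x)$ for a role expression, it is the guard for a guarded rule, and
it is the atom in $\alpha^-$ for a free rule.
\end{proof}

\section{Elimination of Types}\label{sec:elim}

\begin{definition}
The \emph{type} of a fact $a$ of $\A$ is the isomorphism class of the pair
$(\A|a,\,a)$. A structure is \emph{over} a set $T$ of types if all its facts
have their types in $T$. The set $T_0$ consists of the types for which $\A|a$ is
closed.
\end{definition}

We use the following without further mention. If a fact or an instance lies in a
substructure, then the type of the fact, and whether the instance is active, are
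the same there as in the whole structure. In particular, substructures of closed
structures are closed. Conversely, by Lemma~\ref{lem:local}, an active instance
whose head is not a fact can already be found in some $\A|a$. Hence
\begin{equation}\label{eq:closed}\tag{$*$}
\text{a structure is closed iff it is over $T_0$.}
\end{equation}

Call a structure \emph{small} if it has at most $2N$ elements. Every $\A|a$ is
small, so there are finitely many types.

\begin{definition}
Let $T\subseteq T_0$. A \emph{$T$-witness} is a small structure over $T$
together with an instance that is active in it. The witness \emph{yields} the
type of its head \emph{from} the types of its premises. The set $\der(T)$ is the
least set of types that contains every type which a $T$-witness yields from
members of the set.
\end{definition}

By \eqref{eq:closed}, the head of a $T$-witness is a fact of its structure. So
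it has a type, and $\der(T)\subseteq T$. The algorithm computes
\[
T_0\ \supseteq\ T_1=\der(T_0)\ \supseteq\ T_2=\der(T_1)\ \supseteq\ \cdots
\]
until it reaches a set $T_\infty$ with $\der(T_\infty)=T_\infty$.

\begin{example}
Remove the rule $\trusted(\rootkey)\gets{}$ from Example~\ref{ex:keys}. Every
witness with a $\trusted$-fact as its head now has one as a premise, so $T_1$
contains no type of a $\trusted$-fact. A closed structure without such facts has
no keys, so $T_2$ contains no type of a $\Key$-fact.
\end{example}

\begin{theorem}\label{th:types}
A type occurs in some stable structure iff it belongs to $T_\infty$.
\end{theorem}
\begin{proof}
($\Rightarrow$) Let $\A$ be stable. It is over $T_0$ by \eqref{eq:closed}.
Suppose it is over $T_k$. By Lemma~\ref{lem:local}, each active instance lies in
some $\A|a$, and forms a $T_k$-witness with it. So if the premises of the
instance have their types in $\der(T_k)$, then so does its head. By induction on
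derivations, $\A$ is over $\der(T_k)=T_{k+1}$. Hence $\A$ is over $T_\infty$.

($\Leftarrow$) Write $T=T_\infty$. Since $T=\der(T)$, we can list the members of
$T$ in the order in which they enter $\der(T)$, and choose for each $t\in T$ a
$T$-witness $W_t$ that yields $t$ from \emph{earlier} types.

Given $t_0\in T$, we build structures $\A_0,\A_1,\dots$ over $T$, each a
substructure of the next. Let $\A_0$ be the structure of $W_{t_0}$. Suppose
$\A_k$ is built. For each of its facts $a$, say of type $t$, take a copy
$\B_{k,a}$ of the structure of $W_t$ such that the head of the witness is $a$,
\[
\B_{k,a}|a=\A_k|a,
\]
and the other elements of $\B_{k,a}$ are new, different for different $a$. Such
a copy exists because the head of $W_t$ also has type $t$. Let $\A_{k+1}$ be the
union of $\A_k$ and all the $\B_{k,a}$.

Any two of these parts share only elements of $\A_k$, and each part has the same
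facts on its old elements as $\A_k$ has. So the parts agree wherever they
overlap, and each is a substructure of $\A_{k+1}$. Every fact of $\A_{k+1}$
comes from a part, and all parts are over $T$. Thus $\A_{k+1}$ is over $T$.

The union $\A=\bigcup_k\A_k$ is again over $T$, so it is closed by
\eqref{eq:closed}. Each fact $a$ of $\A$ belongs to some $\A_k$. In the
substructure $\B_{k,a}$, it is the head of an active instance whose premises
have earlier types than $a$. By induction along the list, every fact of $\A$ is
derivable. So $\A$ is stable, and it contains a fact of type $t_0$.
\end{proof}

\begin{corollary}\label{cor:upper}
Satisfiability checking for g-hybrid knowledge bases over \DL{} takes time
$2^{N^{O(r)}}$, where $r\le N$ is the largest arity. It is therefore in \twoexp,
and in \textsc{exptime} if arities are bounded by a constant.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:translation}, Lemma~\ref{lem:local} and
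Theorem~\ref{th:types}, $p$ is satisfiable iff $p^*$ holds of some tuple in the
structure of some type in $T_\infty$.

Over the elements $1,\dots,2N$ there are $O(N)\cdot(2N)^r$ possible facts, at
most $(2N)^N$ ways to interpret the constants or to instantiate a clause, and at
most $(2N)!$ bijections to try in an isomorphism test. So all types and all
$T_0$-witnesses can be listed by brute force in some time $K=2^{N^{O(r)}}$.
Computing $\der(T)$ takes at most $K+1$ passes through this list, and $T_\infty$
is reached after at most $K$ such computations. The total time is polynomial in
$K$.
\end{proof}

\section{Simulation of Alternating Machines}\label{sec:hard}

We use the theorem of Chandra, Kozen and Stockmeyer \cite{cks} that \twoexp{} is
the class of languages accepted by alternating Turing machines in space
$2^{\mathrm{poly}}$. The idea is to let an element stand for a configuration,
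and a tuple of the constants $0$ and $1$ for the address of a tape cell.

\begin{theorem}\label{th:hard}
Satisfiability checking for g-hybrid knowledge bases with unbounded arities is
\twoexp-hard, even if $\Sigma=\emptyset$.
\end{theorem}
\begin{proof}
Fix such a machine, normalized as usual. It has one tape and halts on every
computation path. Each non-halting configuration is existential or universal,
and has a $0$-th and a $1$-st successor, possibly equal. On input $w$, the cells
are $0,\dots,2^n-1$, where $n\geq |w|+2$ is polynomial in $|w|$. The input and
the head start at cell $1$, and the head never visits the two end cells.

A configuration is a word $\gamma=\gamma_0\cdots\gamma_{2^n-1}$ over a fixed
alphabet, in which the letter under the head also records the state. We call
that letter rejecting, existential or universal if its state is. Let $z$ be the
initial configuration. From here on, all configurations are reachable from $z$.

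\emph{Windows.} A \emph{window} is a triple $(i-1,i,i+1)$ of cells, or the
triple $(i,i,i)$ for an end cell $i$. The transition table gives maps $f_0,f_1$
on triples of letters such that, for each window $(h,i,j)$, the $k$-th successor
of a non-halting $\gamma$ has the letter $f_k(\gamma_h,\gamma_i,\gamma_j)$ in
cell $i$. Write cells as $n$-tuples of bits. The windows are then exactly the
triples obtained by substituting bits for the variables in the following $2n$
\emph{patterns}:
\begin{gather*}
(\vec V01^\ell0,\ \vec V01^\ell1,\ \vec V10^\ell0),\qquad
(\vec V01^\ell1,\ \vec V10^\ell0,\ \vec V10^\ell1),\\
(0^n,0^n,0^n),\qquad(1^n,1^n,1^n).
\end{gather*}
Here $0\le\ell\le n-2$, and $\vec V$ is a tuple of $n-\ell-2$ distinct
variables. The first line covers the inner cells with odd and with even address.

\emph{The program.} Use the constants $0$, $1$, $\start$, an $(n+1)$-ary
predicate for each letter, $(n+2)$-ary predicates $g_0,g_1$, and unary
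predicates $\has_0,\has_1$. The program $P_w$ has a free rule for every
predicate except $\has_0$ and $\has_1$. It also has the rules below, for all
$k\in\{0,1\}$, letters $a,b,c$ and patterns $(\vec s,\vec t,\vec u)$. The tuple
$\vec U$ consists of $n$ distinct variables, and $\vec U'$ ranges over the $2n$
tuples obtained by replacing one of them with $0$ or $1$.
\begin{align}
z_i(\start,i)&\gets{}&&(0\le i\le|w|+2)\tag{H1}\\
\blank(\start,\vec u)&\gets\blank(\start,\vec t\,)\tag{H2}\\
g_k(X,Y,\vec U')&\gets g_k(X,Y,\vec U)\tag{H3}\\
a'(Y,\vec t\,)&\gets g_k(X,Y,\vec t\,),\,a(X,\vec s),\,b(X,\vec t\,),\,c(X,\vec u)
   &&(a'=f_k(a,b,c))\tag{H4}\\
\has_k(X)&\gets g_k(X,Y,\vec U)\tag{H5}\\
&\gets a(X,\vec U)&&(a\text{ rejecting})\tag{H6}\\
&\gets a(X,\vec U),\,\naf\has_0(X),\,\naf\has_1(X)&&(a\text{ existential})\tag{H7}\\
&\gets a(X,\vec U),\,\naf\has_k(X)&&(a\text{ universal})\tag{H8}
\end{align}
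The rules (H1) are ground, and in the others the first body atom is a guard. The
program can be written down in polynomial time. Because of the free rules, a set
of ground atoms is an answer set iff it satisfies (H1)--(H8) and, with each atom
$\has_k(x)$, contains some atom $g_k(x,y,\vec d\,)$. We show that $\blank$ is
satisfiable with respect to $(\emptyset,P_w)$ iff the machine accepts $w$.

($\Rightarrow$) Take a model. Say that an element $x$ \emph{carries} $\gamma$ if
$\gamma_i(x,i)$ is true for every cell $i$. By (H1) and (H2), $\start$ carries
$z$. Suppose $x$ carries a non-halting $\gamma$ and $\has_k(x)$ is true. Then
some $g_k(x,y,\vec d\,)$ is true. By (H3), $g_k(x,y,i)$ is true for every cell
$i$, and by (H4), $y$ carries the $k$-th successor of $\gamma$.

So (H6)--(H8) imply that a carried configuration is not rejecting, has a carried
successor if it is existential, and has both successors carried if it is
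universal. By induction on the length of the longest computation from it, every
carried configuration leads to acceptance. In particular, $z$ does.

($\Leftarrow$) Let the domain consist of $0$, $1$ and the configurations that
lead to acceptance, and interpret $\start$ as $z$. Include
$\gamma_i(\gamma,i)$ for each such configuration $\gamma$ and each cell $i$.
Whenever $\gamma$ and its $k$-th successor $\gamma'$ are both in the domain,
include $\has_k(\gamma)$ and all atoms $g_k(\gamma,\gamma',i)$. Only tuples of
bits occur as addresses, so a pattern in a rule with a true body is instantiated
to a window. Now (H1), (H3) and (H5) hold by construction. Rule (H2) holds
because, from cell $1$ on, a blank of $z$ is followed only by blanks. Rule (H4)
holds by the choice of $f_k$, and (H6)--(H8) by the definition of acceptance.
Each $\has_k$-atom comes with a $g_k$-atom, so this is an answer set, and it
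contains $\blank(z,0^n)$.
\end{proof}

Corollary~\ref{cor:upper} and Theorem~\ref{th:hard} give the main theorem of
\cite{ghybrid}, which is Theorem~3 there.

\begin{theorem}\label{th:main}
Satisfiability checking for g-hybrid knowledge bases over \DL, with arities
counted in unary, is \twoexp-complete.
\end{theorem}

\section{Relation with the Original Proof and Other Related Work}
\label{sec:related}

The proof in \cite{ghybrid} is itself brief, because it takes both bounds from
the \twoexp-completeness of guarded programs \cite{oasp}. The present proof
includes that result, as the case $\Sigma=\emptyset$. The two routes differ as
follows.
\begin{itemize}
\item For the upper bound, \cite{oasp} rewrites a program so that it has a
single predicate, and expresses its answer sets in guarded fixed point logic.
Gr\"adel and Walukiewicz \cite{gw} decide that logic with two-way alternating
automata and a determinacy theorem for infinite games; see also \cite{bb}.
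Gr\"adel's later, simpler proof \cite{graedelmso} gives decidability through the
monadic theory of trees, but not the complexity bound. Here the proof of
Theorem~\ref{th:types} takes the place of all these steps.
\item The saving has a reason. In guarded fixed point logic, a least fixed point
may pass through a universal quantifier, so an element added as a witness can
spoil a derivation elsewhere. A guarded rule has a finite body, which is
evaluated on one tuple. Once a rule instance is active it stays active, and one
fixed order on the types certifies all derivations at once.
\item For the lower bound, \cite{oasp} goes through recursion-free Datalog LITE
to Gr\"adel's hardness theorem for the guarded fragment \cite{graedel}, which
rests on a simulation of alternating machines. Section~\ref{sec:hard} writes
such a simulation directly as a program. Its rules need not make the contents of
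a cell unique, or keep $0$ and $1$ distinct.
\item Section~\ref{sec:clauses} does the work of the translation in
\cite{ghybrid}, and keeps its devices of treating DL predicates as free and of
defining $\exists[\$i]R$ by a rule. The other DL constructors need no predicates
of their own.
\end{itemize}

The tools we use are classical. Eliminating types whose eventualities cannot be
fulfilled is Pratt's method for dynamic logic \cite{pratt}, applied to branching
time by Emerson and Halpern \cite{eh}. Gluing small structures along guarded
tuples is the standard model construction for the guarded fragment
\cite{abn,graedel}; Fiuk \cite{fiuk} gives a recent account of satisfiability
criteria by types in that fixed-point-free setting. Certifying an answer set by
a well-founded order on its atoms is due to Fages \cite{fages}. That the
consequences of an atom depend only on the facts over its arguments and the
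constants is the principle behind the guarded chase of Cal\`i, Gottlob and Kifer
\cite{cgk}. Binary addresses in argument positions are likewise familiar from
the hardness proofs in \cite{graedel,cgk}. Our contribution is to notice that
for g-hybrid knowledge bases the well-founded order can be put on the types of
single facts, so that these tools suffice. We know of no earlier proof of
Theorem~\ref{th:main} along these lines.

Several later formalisms also combine stable models with anonymous objects.
Gottlob, Hernich, Kupke and Lukasiewicz \cite{ghkl} determine the complexity of
query answering for guarded existential rules with negation, under Skolem
functions and unique names. Bajraktari, Ortiz and \v{S}imkus \cite{clopen}
generalize Rosati's languages to clopen knowledge bases. Closest in spirit, Di
Stefano and \v{S}imkus \cite{dss} show that reasoning with $\mathcal{ALCI}$
terminologies under a stable model semantics takes single exponential time; that
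language has no nominals and only binary roles.

\section{Conclusions and Directions for Further Research}\label{sec:concl}

The \twoexp-completeness of g-hybrid knowledge bases over \DL{} follows from one
elimination procedure, one gluing construction and one machine simulation. The
procedure also determines exactly which types of facts occur in models.

The argument does not reach two natural extensions. Number restrictions are not
preserved by gluing, which gives old elements new neighbours. The generalized
literals of \cite{oasp} put universal quantifiers into rule bodies, so gluing
can invalidate a derivation. It would be interesting to know how much of either
feature an equally elementary proof can handle, and whether generating types on
demand leads to a usable algorithm.

\end{document}
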